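# For which exponential families does small overlap make the EM algorithm fast?

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm for a mixture is expected to converge quickly when the components overlap little. This has been proved under restrictions on the tails and shapes of the components. We determine exactly for which regular exponential families it holds over the whole parameter space. There are only two possibilities: either the asymptotic convergence rate comes arbitrarily close to one at arbitrarily small overlap, or it is bounded by a positive power of the overlap. An inequality for the normalizing function of the family decides between them. For a one-parameter family with variance function $V$, the test is whether the Kullback–Leibler divergence between the members with means $m+V'(m)$ and $m$ is bounded. The power is then always one, up to logarithms. With two parameters, every power in $(0,1]$ occurs.

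*Keywords:* EM algorithm; Asymptotic convergence rate; Overlap; Exponential families; Missing information; Variance function

## 1. Introduction

The local convergence rate of the EM algorithm is the largest fraction of missing information [7]. In a mixture the missing data are the component labels, so the rate should be small when the labels are nearly determined by the observations. Redner and Walker [14] and Xu and Jordan [15] supported this view for well-separated components.

Ma, Xu and Jordan [12] made it quantitative. They introduced an average overlap $e(\Phi)$ and bounded the rate for Gaussian mixtures by $o(e(\Phi)^{0.5-\varepsilon})$. Ma and Xu [11] extended the bound to exponential families with polynomial statistics and a bell-shaped envelope, under conditions on the proportions, covariances, means and Fisher information. They also suggested that overlap and missing information are equivalent.

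Later work has given non-asymptotic guarantees for separated Gaussian mixtures [1,3,10], exponential decay of their missing information [6], and convergence results for two exponential distributions [4]. For general exponential families, Kunstner et al. [9] obtained local rates in terms of the missing information itself. To our knowledge, no condition is known that is both necessary and sufficient for small overlap to force a small rate.

Some condition is needed. The equal-weight mixture of Poisson distributions with means $10^{-6}$ and $10$ has overlap below $2.4\times10^{-5}$, but its rate exceeds $0.997$ (Section 3.3). The first mean is estimated from rare nonzero counts, and these are hidden by the second component.

In this paper we ask which families exclude this behavior, and how the rate can depend on the overlap in those that do. We prove that any uniform bound below one on the rate, at a single level of overlap, improves itself to a power law, and we characterize the families in which this happens. The model for this argument is the self-improvement of $A_\infty$ weights, due to Muckenhoupt [13] and Coifman and Fefferman [5]. Exponential tilts take the place of cubes, and no doubling or tail assumption is made.

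Section 2 sets up the model and Section 3 proves the characterization. Section 4 makes it explicit for one-parameter families. Section 5 shows that all exponents occur with two parameters, and Section 6 concludes.

## 2. The EM algorithm for mixtures from a regular exponential family

### 2.1. The mixture model

Fix a measure $\nu$ and a statistic $t$ with values in $R^d$, and let

$$p_\theta(x)=a(\theta)^{-1}\mathrm e^{\theta^{T}t(x)},\qquad a(\theta)=\int \mathrm e^{\theta^{T}t}\,d\nu,\qquad \Theta=\{\theta:a(\theta)<\infty\}.$$

Throughout, the family is *regular* and *minimal*: $\Theta$ is nonempty and open, and $t$ is not concentrated on a hyperplane. Then $\log a$ is smooth and strictly convex, and $\theta\mapsto E_\theta t$ maps $\Theta$ bijectively onto the interior of the convex hull of the support of $t$ [2].

We consider mixtures of $K\ge2$ members of this family,

$$P(x|\Phi)=\sum_{i=1}^K\alpha_ip_{\theta_i}(x),\qquad \sum_i\alpha_i=1,\qquad \alpha=\min_i\alpha_i>0,$$

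with posterior probabilities $h_i(x)=\alpha_ip_{\theta_i}(x)/P(x|\Phi)$. An *affine function* will mean a function $f=c+u^Tt$.

### 2.2. The algorithm and its asymptotic convergence rate

Put $\phi_i=E_{\theta_i}t$ and $\Pi_i=\mathrm{Cov}_{\theta_i}(t)$. An EM step replaces $\alpha_i$ by the sample mean of $h_i$, and $\phi_i$ by the $h_i$-weighted sample mean of $t$. As the sample size grows, the Jacobian of this step at a consistent solution tends to $I-QR$ (see [14] and [11, Eqs. (10), (11)]). Here

$$Q=\mathrm{diag}(\alpha_1,\dots,\alpha_K,\Pi_1/\alpha_1,\dots,\Pi_K/\alpha_K),\qquad R=E_\Phi(vv^T),$$

and $v$ stacks the scalars $h_i/\alpha_i$ and the vectors $h_i\Pi_i^{-1}(t-\phi_i)$.

The asymptotic convergence rate $r(\Phi)$ is the spectral radius of $I-QR$. Unlike the Euclidean norm used to bound it in [11], it does not depend on the parameterization.

For $z=(c_1,\dots,c_K,w_1,\dots,w_K)$, set $f_i=c_i/\alpha_i+w_i^T\Pi_i^{-1}(t-\phi_i)$. Then $z^TQ^{-1}z=E_\Phi\sum_ih_if_i^2$ and $z^TRz=E_\Phi(\sum_ih_if_i)^2$. Since $I-QR=Q(Q^{-1}-R)$, we obtain the missing information formula of [7] in the form

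$$r(\Phi)=\max\frac{E_\Phi\sum_{i<j}h_ih_j(f_i-f_j)^2}{\sum_i\alpha_iE_{\theta_i}f_i^2}\in[0,1].\tag{1}$$

The maximum is over affine functions $f_1,\dots,f_K$, not all zero.

## 3. The main result

### 3.1. Measures of the overlap

Following [11,12], let

$$e_{ij}(\Phi)=E_\Phi(h_ih_j)\quad(i\ne j),\qquad e(\Phi)=\max_{i\ne j}e_{ij}(\Phi).$$

Call $\frac12p_\theta+\frac12p_{\theta'}$ a *balanced pair*. The worst rate at overlap $\varepsilon$ and the *overlap exponent* of the family are

$$\omega(\varepsilon)=\sup\{r(\Phi):\Phi\text{ is a balanced pair},\ e(\Phi)\le\varepsilon\},$$

$$\beta^*=\sup\{\beta\in[0,1]:\omega(\varepsilon)=O(\varepsilon^\beta)\text{ as }\varepsilon\to0\}.$$

For a nonzero affine $f$, let $P^f_\theta$ be the probability measure with density $f^2p_\theta/E_\theta f^2$, and let $E^f_\theta$ be its expectation. For an ordered pair $(\theta,\theta')$, write $L=p_{\theta'}/p_\theta$ and define

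$$B=E_\theta\min(1,L),\qquad \rho=\min_{0\le s\le1}E_\theta L^s,\qquad D=\sup_fE^f_\theta\min(1,L).$$

Thus $B$ is the mass common to the two densities, $\rho$ is their Chernoff coefficient, and $D$ is an overlap weighted by information.

### 3.2. The interpolation condition and lemmas

Consider the matrix

$$S(\theta)=\begin{pmatrix}a(\theta)&\nabla a(\theta)^T\\ \nabla a(\theta)&\nabla^2a(\theta)\end{pmatrix}.$$

For $0<\gamma<1$, we introduce the following condition.

*Condition $(I_\gamma)$.* There is a constant $C$ such that, in the positive semidefinite order,

$$S\big((1-\gamma)\theta+\gamma\theta'\big)\preceq C\left(\frac{a(\theta')}{a(\theta)}\right)^{\gamma}S(\theta)\quad\text{for all }\theta,\theta'\in\Theta.\tag{2}$$

The quadratic form of $S(\theta)$ is $f\mapsto\int f^2\mathrm e^{\theta^Tt}d\nu$. Hence Eq. (2) is equivalent to

$$E^f_\theta L^\gamma\le C\quad\text{for all }\theta,\theta',f.\tag{3}$$

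Let $\gamma^*$ be the supremum of the $\gamma$ for which this holds, with $\gamma^*=0$ if there is none.

We need five lemmas, which are proved in the Appendix.

**Lemma 1.** (i) *For a balanced pair, $B/4\le e(\Phi)\le B/2$ and*

$$r(\Phi)\ge\sup_fE^f_\theta\frac L{1+L}\ge\frac D2 .$$

(ii) *For every mixture,*

$$r(\Phi)\le\frac{2K}\alpha\max_{i\ne j}D(\theta_i,\theta_j),\qquad \max_{i\ne j}B(\theta_i,\theta_j)\le\frac{2K}\alpha e(\Phi).$$

(iii) *For every pair, $\rho^2/2\le B\le\rho$.*

Given $\theta\in\Theta$ and a nonconstant affine function $Y=c+u^Tt$, we write

$$\theta_s=\theta+su,\qquad\kappa(s)=\log E_\theta \mathrm e^{sY},\qquad y(s)=\kappa(s)/s .$$

The set of $s\ge0$ with $\theta_s\in\Theta$ is an interval $[0,s_+)$, on which $p_{\theta_s}=p_\theta \mathrm e^{sY-\kappa(s)}$.

**Lemma 2.** *The function $y$ is continuous and increasing on $(0,s_+)$, and it tends to $\operatorname{ess\,sup}Y$ as $s\to s_+$. Moreover, there are pairs with arbitrarily small $B$.*

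In particular, $\omega(\varepsilon)$ is defined for every $\varepsilon>0$. Taking $f=1$ in Lemma 1(i) gives $r(\Phi)\ge e(\Phi)$ for balanced pairs, so no exponent above one is possible.

**Lemma 3.** *If $\omega(\varepsilon_0)<1$ for some $\varepsilon_0>0$, then there are $J>0$ and $\delta\in(0,1)$ such that*

$$P^f_\theta(\log L\le J)\ge\delta\quad\text{for all }\theta,\theta',f.\tag{4}$$

**Lemma 4.** *If Eq. (4) holds, then every pair satisfies $D\le(6/\delta)\rho^\beta$, where $\beta=\delta/(2J+2)$.*

**Lemma 5.** (i) *Condition $(I_\gamma)$ implies $D\le C\rho^\gamma$ for all pairs.*

(ii) *If $0<\beta\le1$ and $D\le C\rho^\beta$ for all pairs, then $(I_\gamma)$ holds for every $\gamma\in(0,\beta)$.*

Lemma 4 is the self-improvement step. It turns a fixed probability $\delta$, however small, into a power law.

### 3.3. The main theorem

**Theorem 1.** *For a regular minimal exponential family, the following statements are equivalent.*

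(a) *$\omega(\varepsilon)<1$ for some $\varepsilon>0$.*

(b) *Condition $(I_\gamma)$ holds for some $\gamma\in(0,1)$.*

(c) *There are $C,\beta>0$ such that every finite mixture from the family satisfies*

$$r(\Phi)\le C(K/\alpha)^2e(\Phi)^\beta .$$

*Moreover, $\beta^*\le\gamma^*\le2\beta^*$.*

We call the family *fast* if these statements hold and *slow* otherwise. In a slow family $\omega(\varepsilon)=1$ for every $\varepsilon$, so the overlap alone gives no guarantee. There is no intermediate behavior. For example, $\omega(\varepsilon)$ cannot tend to $1/2$, and it cannot decay like $1/\log(1/\varepsilon)$. Balanced pairs also decide the matter for every number of components.

**Proof of Theorem 1.** If (a) holds, Lemmas 3 and 4 give $D\le C\rho^\beta$ for some $\beta\in(0,1)$. Lemma 5(ii) then gives (b).

If (b) holds, Lemmas 5(i) and 1(iii) give $D\le C(2B)^{\gamma/2}$. By Lemma 1(ii),

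$$r(\Phi)\le\frac{2K}\alpha\,C\left(\frac{4K}\alpha e(\Phi)\right)^{\gamma/2}.$$

This proves (c) with $\beta=\gamma/2$, and hence $\gamma^*\le2\beta^*$. Clearly (c) implies (a).

Finally, let $0<\beta<\beta^*$. Since $\omega\le1$, we have $\omega(\varepsilon)\le C\varepsilon^\beta$ for all $\varepsilon>0$. Lemma 1 gives $D\le2C\rho^\beta$ for all pairs, so $\gamma^*\ge\beta$ by Lemma 5(ii). □

By the Cauchy–Schwarz inequality, a uniform kurtosis bound $E_\theta f^4\le C(E_\theta f^2)^2$ implies $(I_{1/2})$. This covers Gaussians with free mean and covariance, because $f$ is then a quadratic polynomial in a standard normal vector. Many other standard families fail the condition.

**Corollary 1.** *The following families are slow:*

(i) *every family on a finite sample space;*

(ii) *every family in which a coordinate of $t$ takes only nonnegative integer values;*

(iii) *the gamma and beta families with both parameters free.*

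**Proof.** In (i) and (ii) there is a nonconstant $f=c+u^Tt$ with values in $\{0\}\cup[1,\infty)$ and $\nu(f=0)>0$. Fix $\theta'$ and let $\theta=\theta'-su$, which lies in $\Theta$ for all $s>0$. Then, $P^f_\theta$-almost surely,

$$L=\mathrm e^{sf}E_{\theta'}\mathrm e^{-sf}\ge \mathrm e^sP_{\theta'}(f=0).$$

So Eq. (3) fails as $s\to\infty$.

For the gamma family, let $p_\theta$ and $p_{\theta'}$ have unit scale and shapes $k$ and $1$. Take $f=x$; here $L=\Gamma(k)x^{1-k}$. For the beta family, use Beta$(k,1)$, Beta$(1,1)$ and $f=\log(1-x)$; here $L=x^{1-k}/k$. As $k\to0$, the measure $P^f_\theta$ converges to the probability density proportional to $x\mathrm e^{-x}$ or to $x^{-1}\log^2(1-x)$, respectively. In both cases $L\to\infty$ in $P^f_\theta$-probability, so Eq. (3) fails. □

For the Poisson pair in the Introduction, $B\le \mathrm e^{-10}+10^{-6}$ and $L\ge453$ on $\{x\ge1\}$. Lemma 1(i) with $f=x$ gives the stated numbers. There is no conflict with [11], whose hypotheses include uniformly comparable variances.

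## 4. A typical class: one-parameter families

Let $d=1$. Write $m=E_\theta t$, and let $V(m)=\mathrm{Var}_\theta(t)$ be the variance function. The third central moment of $t$ is $V(m)V'(m)$. Hence, for $f=t-m$,

$$E^f_\theta t=\tilde m,\qquad\text{where }\tilde m=m+V'(m).$$

The measure $P^f_\theta$ charges both sides of $m$, so $\tilde m$ is again the mean of a member of the family. Since $\log L$ is affine in $t$, the quantity $E^f_\theta\log L$ is largest when $p_{\theta'}$ is that member. It then equals the Kullback–Leibler divergence $\mathrm{KL}(p_{\theta'}\|p_\theta)$. We define

$$H=\sup_m\int_m^{m+V'(m)}\frac{m+V'(m)-z}{V(z)}\,dz=\sup_{\theta,\theta'}E^{\,t-m}_\theta\log L,\tag{5}$$

where the integral is the usual expression for this divergence.

**Lemma 6.** *If $H<\infty$, then every pair satisfies $D\le C_HB\ell^{2H+8}$, where $\ell=2+\log(1/B)$ and $C_H$ depends only on $H$.*

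**Proof.** We may assume $\theta\ne\theta'$. Choose the sign of $Y=\pm(t-m)/\sqrt{V(m)}$ so that $L=\mathrm e^{\lambda Y-\kappa(\lambda)}$ with $\lambda>0$. Then $\kappa(0)=\kappa'(0)=0$ and $\kappa''(0)=1$. Put $h=\min(1,L)$, a nondecreasing function of $Y$.

For $f=c+c'Y$ we have $E_\theta f^2=c^2+c'^2$. Therefore $D\le2\max\{B,E_\theta Y^2h\}$, and it suffices to bound $E_\theta Y^2h$.

(a) *Growth of the variance.* For $0\le s<\sigma<s_+$, Eq. (5) applied to $(\theta_s,\theta_\sigma)$ gives

$$(\sigma-s)\left(\kappa'(s)+\frac{\kappa'''(s)}{\kappa''(s)}\right)-\kappa(\sigma)+\kappa(s)\le H.$$

Put $k=H+3$. If $\kappa(\sigma)\le3$, then $(\log\kappa'')'(s)\le k/(\sigma-s)$, because $\kappa(s)$ and $\kappa'(s)$ are nonnegative. Integration yields

$$\kappa''(s)\le(1-s/\sigma)^{-k}\quad\text{whenever }0\le s<\sigma\text{ and }\kappa(\sigma)\le3.\tag{6}$$

(b) *A first estimate.* By Lemma 2 there is $s_0>0$ with $\kappa(s_0)=1$. Chebyshev's inequality gives $P_\theta(Y\ge-2)\ge3/4$, so

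$$h|_{Y=-2}=\mathrm e^{-2\lambda-\kappa(\lambda)}\le 4B/3.\tag{7}$$

Let $T=\ell/s_0$. The regions $Y<-2$, $-2\le Y<0$ and $0\le Y\le T$ contribute at most $4B/3$, $4B$ and $T^2B$ to $E_\theta Y^2h$. On $Y>T$ we have $Y^2\le T^2\mathrm e^{s_0(Y-T)}$, since $s_0T\ge2$. That region contributes at most $T^2\mathrm e^{1-\ell}\le T^2B$. Thus

$$E_\theta Y^2h\le(6+2\ell^2/s_0^2)B.\tag{8}$$

This proves the lemma if $s_0\ge1$. From now on, assume $s_0<1$ and put $s_1=(1+1/\ell)s_0$.

(c) *The case $\lambda\ge s_1$.* We have $B\le E_\theta L^{s_0/\lambda}=\mathrm e^{1-s_0y(\lambda)}$, so $s_0y(\lambda)\le\ell$. Hence $\kappa(s_1)\le s_1y(\lambda)\le2\ell$. By convexity, $\kappa(\sigma)\le3$ at the point

$$\sigma=(1-1/\ell)s_0+s_1/\ell=(1+\ell^{-2})s_0.$$

Eq. (6) gives $\kappa''\le(1+\ell^2)^k$ on $[0,s_0]$, and so $1=\kappa(s_0)\le s_0^2(1+\ell^2)^k/2$. Substituting in Eq. (8), we get $E_\theta Y^2h\le C_H\ell^{2k+2}B$, as required.

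(d) *The case $\lambda<s_1$.* Now $\lambda<3/2$, so Eq. (7) gives $\mathrm e^{-\kappa(\lambda)}\le27B$. Let $s=(1-1/\ell)^2\lambda$, which is at most $(1-1/\ell)s_0$. Eq. (6) with $\sigma=s_0$ gives $\kappa''\le\ell^k$ on $[0,s]$, and hence $\kappa'(s)\le\ell^k$. Therefore

$$E_\theta Y^2\mathrm e^{sY}=\mathrm e^{\kappa(s)}\big(\kappa''(s)+\kappa'(s)^2\big)\le6\ell^{2k}.$$

Using $h\le L^{s/\lambda}$ and $B^{-2/\ell}\le \mathrm e^2$, we conclude that

$$E_\theta Y^2h\le6\ell^{2k}(27B)^{(1-1/\ell)^2}\le162\,\mathrm e^2\ell^{2k}B.\qquad\square$$

**Theorem 2.** *A regular one-parameter family is fast if and only if $H<\infty$. In that case $\beta^*=1$, and every finite mixture satisfies*

$$r(\Phi)\le C_H'(K/\alpha)^2\,e(\Phi)\log^{2H+8}\frac1{e(\Phi)},\tag{9}$$

*where $C'_H$ depends only on $H$.*

**Proof.** If the family is fast, Eq. (3) and Jensen's inequality give $H\le\gamma^{-1}\log C$.

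Conversely, let $q=2H+8<\infty$. The function $g(z)=z(q+\log(1/z))^q$ increases on $(0,1]$, and Lemma 6 gives $D\le C_Hg(B)$. By Lemma 1(ii),

$$r(\Phi)\le\frac{2K}\alpha C_H\,g\Big(\min\Big\{1,\frac{2K}\alpha e(\Phi)\Big\}\Big).$$

Since $e(\Phi)\le1/4$, Eq. (9) follows. □

The test is easy to apply. For $V=cm^p$ with $1<p\le2$, the integral in Eq. (5) is at most $V'(m)\int_m^\infty dz/V(z)=p/(p-1)$. For $V=m+cm^2$, it grows like $\log(1/m)$ as $m\to0$. This gives the following table, in which dispersion parameters are known (see [8] for the families).

| Family | $V(m)$ | $H$ | Type |
|---|---|---|---|
| Gaussian location | $c$ | $0$ | fast |
| Gamma with known shape | $cm^2$ | $\le2$ | fast |
| Tweedie, $1<p<2$ | $cm^p$ | $\le p/(p-1)$ | fast |
| Poisson, binomial, negative binomial | $m+cm^2$ | $\infty$ | slow |

Thus gamma mixtures with a common known shape are fast, uniformly in that shape. By Corollary 1, the family becomes slow once the shapes are estimated.

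The Tweedie families show that the power of the logarithm in Eq. (9) must be allowed to grow with $H$. Put $k=(2-p)/(p-1)$, so that, after scaling, $a(\theta)=\exp(|\theta|^{-k})$ for $\theta<0$. Fix $\theta'$ with $a(\theta')=1/\varepsilon$, and let $\theta\to-\infty$. Then $P_\theta(t=0)=1/a(\theta)\to1$, and so $B\to\varepsilon$.

Under $P^t_\theta$, the variable $|\theta|t$ has Laplace transform $a''((1+z)\theta)/a''(\theta)$, which tends to $(1+z)^{-k-2}$. Hence $L$ converges in law to $\varepsilon \mathrm e^G$, where $G$ is a gamma variable of shape $k+2=p/(p-1)$. By Lemma 1(i),

$$\omega(\varepsilon)\ge\tfrac12E\min(1,\varepsilon \mathrm e^G)\ge\frac{\varepsilon\log^{p/(p-1)}(1/\varepsilon)}{2\Gamma(k+3)}.$$

Since $P_\theta(t=0)\to1$, these fast families also have unbounded kurtosis. Uniform moment bounds are therefore not necessary for a family to be fast.

## 5. Two-parameter families: every exponent occurs

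With one parameter, the overlap exponent is $0$ or $1$. With two, there is no such restriction. In particular, no positive exponent, such as the value $0.5$ of [11,12], is valid for all fast families.

For $0<\beta\le1$, let $t(x)=(x_1,x_2)$ on $(0,\infty)\times[0,\infty)$, and let

$$\nu(dx)=dx_1\,\delta_0(dx_2)+\Gamma(\beta)^{-1}x_1^{\beta-1}dx_1\,dx_2.\tag{10}$$

For $\theta=(-\xi,-\zeta)$ with $\xi,\zeta>0$, we have $a(\theta)=\xi^{-1}+\xi^{-\beta}\zeta^{-1}$. Otherwise $a(\theta)=\infty$, so the family is regular.

**Theorem 3.** *For the family of Eq. (10), there are $c,C>0$ such that, for all small $\varepsilon$,*

$$c\,\varepsilon^\beta\le\omega(\varepsilon)\le C\varepsilon^\beta\log^3(1/\varepsilon).$$

*Hence its overlap exponent is exactly $\beta$.*

**Proof.** Constants below depend only on $\beta$.

(a) *The lower bound.* Take $\theta=(-1,-\zeta)$ and $\theta'=(-n,-\zeta)$ with real $n\ge3$, and put $\tau=(\log n)/(n-1)$. As $\zeta\to\infty$, $L$ tends to $n\mathrm e^{-(n-1)x_1}$, which exceeds one when $x_1<\tau$. Also,

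$$B\to\int_0^\infty\min(\mathrm e^{-u},n\mathrm e^{-nu})\,du\le\tau+\mathrm e^{-n\tau}\le2\tau.$$

For $f=x_2$, the law of $x_1$ under $P^f_\theta$ is gamma with shape $\beta$ and unit scale. So $\liminf D\ge c\tau^\beta$. Choose $n$ with $\tau=\varepsilon/2$ and apply Lemma 1(i).

(b) *The upper bound.* Fix any pair, with $\theta=(-\xi,-\zeta)$, and put

$$U=\xi x_1,\qquad W=\zeta x_2,\qquad G=1+U+W,\qquad h=\min(1,L).$$

Then $P_\theta=(1-q)P_0+qP_1$ for some $q\in(0,1)$. Under $P_0$, $U$ is standard exponential and $W=0$. Under $P_1$, $U$ is gamma of shape $\beta$ and $W$ is an independent standard exponential.

Let $\Lambda(z)=2+\log(1/z)$, and note that $z\Lambda(z)^2$ increases on $(0,1]$. For each of the expectations $E=E_0,E_1,E_\theta$, we have $EG^2\mathrm e^{G/2}\le C$. Splitting at $G=2\Lambda(Eh)$ gives

$$EG^2h\le C\,(Eh)\,\Lambda(Eh)^2.\tag{11}$$

By equivalence of norms in finite dimensions, every affine $f$ satisfies

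$$f^2\le CG^2E_1f^2\ \text{ everywhere},\qquad f^2\le CG^2E_0f^2\ \text{ on }\{W=0\}.\tag{12}$$

If $q\ge1/2$, then $E_1f^2\le2E_\theta f^2$, and Eqs. (11) and (12) give $D\le CB\Lambda(B)^2$.

If $q<1/2$, then $E_0h\le2B$. Let $g(U)$ be the value of $h$ at $W=0$. Splitting at $U=B$ gives

$$E_1g\le\frac1{\Gamma(\beta)}\left(\int_0^Bu^{\beta-1}du+B^{\beta-1}E_0h\right)\le CB^\beta.$$

The coefficient of $W$ in $\log L$ is less than one, so $h\le\min(1,g\mathrm e^W)$. Integrate over $W$, and use that $z(1+\log(1/z))$ is concave and increasing on $(0,1]$. This gives

$$E_1h\le E_1\big[g(1+\log(1/g))\big]\le CB^\beta\Lambda(B).$$

Eqs. (11) and (12) now yield $E_jf^2h\le CB^\beta\Lambda(B)^3E_jf^2$ for $j=0,1$.

Thus $D\le CB^\beta\Lambda(B)^3$ for every value of $q$, and Lemma 1 completes the proof. □

## 6. Conclusions

For mixtures from one regular exponential family, small overlap forces fast local convergence exactly when the normalizing function satisfies the interpolation condition (2) for some $\gamma$. The rate is then bounded by a power of the overlap. With one parameter the condition can be read from the variance function and the exponent is one, while with two parameters every exponent in $(0,1]$ occurs.

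These results concern the large-sample rate at the true parameter. They do not address the basin of attraction, or mixtures whose components come from different families. For a general multiparameter family, Theorem 1 determines the exponent only within a factor of two.

## Appendix

**Proof of Lemma 1.** (i) For a balanced pair, $e(\Phi)=\frac12E_\theta[L/(1+L)]$. With $f_1=f$ and $f_2=0$, the quotient in Eq. (1) equals $E^f_\theta[L/(1+L)]$. The claims follow from

$$\tfrac12\min(1,L)\le\frac L{1+L}\le\min(1,L).$$

(ii) Since $(f_i-f_j)^2\le2f_i^2+2f_j^2$, the numerator in Eq. (1) is at most

$$2\sum_i\alpha_i\sum_{j\ne i}E_{\theta_i}(h_jf_i^2).$$

Together with $h_j\le\alpha^{-1}\min(1,p_{\theta_j}/p_{\theta_i})$, this gives the first inequality. For the second, if $j\ne i$, then

$$Ke(\Phi)\ge\alpha_iE_{\theta_i}(1-h_i)\ge\int\frac{\alpha_ip_{\theta_i}\,\alpha_jp_{\theta_j}}{\alpha_ip_{\theta_i}+\alpha_jp_{\theta_j}}\,d\nu\ge\frac\alpha2B(\theta_i,\theta_j).$$

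(iii) These are the classical bounds of Chernoff and Le Cam. We have $\min(1,L)\le L^s$ for $0\le s\le1$, and

$$\rho^2\le(E_\theta\sqrt L)^2\le E_\theta\min(1,L)\,E_\theta\max(1,L)\le2B.\qquad\square$$

**Proof of Lemma 2.** Continuity and monotonicity hold because $\kappa$ is strictly convex with $\kappa(0)=0$. If $s_+=\infty$, then $\mathrm e^{y(s)}$ is the $L^s(P_\theta)$ norm of $\mathrm e^Y$, which tends to the essential supremum of $\mathrm e^Y$. If $s_+<\infty$, then $\theta_{s_+}\notin\Theta$ because $\Theta$ is open. Hence $Y$ is unbounded above, and $\kappa(s)\to\infty$ by Fatou's lemma.

Now take $z$ strictly between the essential infimum and supremum of $Y$. In both cases,

$$P_{\theta_s}(Y\le z)\le \mathrm e^{sz-\kappa(s)}\to0\quad\text{as }s\to s_+.$$

The same argument for $-Y$ gives members under which $\{Y\ge z\}$ has arbitrarily small probability. For one member of each kind, $B$ is at most the sum of these two probabilities. □

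**Proof of Lemma 3.** Since $\omega$ is nondecreasing, we may assume $\varepsilon_0\le1/4$. Put $\delta=(1-\omega(\varepsilon_0))/2$ and $b=\log(1/(2\varepsilon_0))$. Call a pair *separated* if $E_\theta\sqrt L\le \mathrm e^{-b}$.

A separated balanced pair has $e(\Phi)\le B/2\le\varepsilon_0$. Lemma 1(i) therefore gives $E^f_\theta(1+L)^{-1}\ge2\delta$. Since $(1+L)^{-1}\le\delta+\mathbf 1\{L\le1/\delta\}$, we obtain

$$P^f_\theta(L\le1/\delta)\ge\delta\quad\text{for separated pairs}.\tag{13}$$

Now let $\theta\ne\theta'$ be arbitrary and take $Y=\log L$, so that $\theta_1=\theta'$ and $y(1)=0$. Let $\sigma$ be the least $s\in[1,s_+)$ for which $(\theta,\theta_s)$ is separated. Put $\sigma=s_+$ if there is none. Since

$$E_\theta\sqrt{p_{\theta_s}/p_\theta}=\exp\Big\{-\frac s2\big(y(s)-y(s/2)\big)\Big\},$$

we have $y(s)-y(s/2)\le2b/s$ for $1\le s<\sigma$. Sum this inequality over those of $s,s/2,s/4,\dots$ that are at least one. As $y\le0$ on $(0,1]$, it follows that $y(s)\le4b$ for $1\le s<\sigma$.

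If $\sigma=s_+$, Lemma 2 gives $Y\le4b$ almost everywhere. Otherwise $y(\sigma)\le4b$ by continuity. Eq. (13) for the pair $(\theta,\theta_\sigma)$ then shows that, with $P^f_\theta$-probability at least $\delta$,

$$Y\le y(\sigma)+\sigma^{-1}\log(1/\delta).$$

In either case Eq. (4) holds with $J=4b+\log(1/\delta)$. □

**Proof of Lemma 4.** Let $n=\lfloor\log(1/\rho)/(J+1)\rfloor$. If $n=0$, then $\rho^\beta\ge \mathrm e^{-\delta/2}$ and the claim follows from $D\le1$.

Suppose $n\ge1$. Fix $f$ and take $Y=\log L$. For $0\le k\le n$, let $s_k$ be the first point of $[0,1]$ at which $\kappa=-k(J+1)$. These points exist, and increase with $k$, because $\kappa$ is continuous, $\kappa(0)=0$ and $\min_{[0,1]}\kappa=\log\rho$. Define

$$M(s)=E^f_\theta \mathrm e^{sY},\qquad\psi(s)=E^f_\theta\big(\mathrm e^{sY}\mathbf 1\{Y\le0\}\big).$$

Both are finite on $[0,1]$, and $dP^f_{\theta_s}=M(s)^{-1}\mathrm e^{sY}dP^f_\theta$.

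For $k<n$, put $w_k=s_{k+1}-s_k$. The log-likelihood ratio of the pair $(\theta_{s_k},\theta_{s_{k+1}})$ is $w_kY+J+1$. Hence Eq. (4) gives

$$P^f_{\theta_{s_k}}(w_kY\le-1)\ge\delta.$$

The factor $1-\mathrm e^{w_kY}$ is at least $1/2$ on this event and nonnegative on $\{Y\le0\}$. Therefore

$$\psi(s_k)-\psi(s_{k+1})=E^f_\theta\big(\mathrm e^{s_kY}(1-\mathrm e^{w_kY})\mathbf 1\{Y\le0\}\big)\ge\frac\delta2M(s_k).\tag{14}$$

Since $M\ge\psi$ and $\psi(0)\le1$, induction gives $\psi(s_k)\le \mathrm e^{-k\delta/2}$. Eq. (14) also gives $M(s_k)\le(2/\delta)\psi(s_k)$ for $k<n$. Using $\min(1,L)\le \mathrm e^{s_{n-1}Y}$, we conclude that

$$E^f_\theta\min(1,L)\le M(s_{n-1})\le\frac2\delta \mathrm e^{-(n-1)\delta/2}\le\frac{2\mathrm e^\delta}\delta\rho^\beta\le\frac6\delta\rho^\beta.\qquad\square$$

**Proof of Lemma 5.** Assume $\theta\ne\theta'$ and take $Y=\log L$.

(i) For $0\le s\le1$, Eq. (3) applied to $(\theta,\theta_s)$ gives

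$$E^f_\theta\min(1,L)\le E^f_\theta L^{\gamma s}\le C(E_\theta L^s)^\gamma.$$

Now minimize over $s$.

(ii) Let $0<z<\operatorname{ess\,sup}Y$. Since $y(1)=0$, Lemma 2 provides $\lambda\in(1,s_+)$ with $y(\lambda)=z$. The pair $(\theta,\theta_\lambda)$ has likelihood ratio $\mathrm e^{\lambda(Y-z)}$. Taking the power $1/\lambda$ shows that its Chernoff coefficient is at most $E_\theta \mathrm e^{Y-z}=\mathrm e^{-z}$. Hence

$$P^f_\theta(Y>z)\le D(\theta,\theta_\lambda)\le C\mathrm e^{-\beta z}.$$

For $z\ge\operatorname{ess\,sup}Y$ this probability is zero. Integrating the tail gives $E^f_\theta L^\gamma\le1+C\gamma/(\beta-\gamma)$, which is Eq. (3). □
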